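# Safe and Complete Keep-Out Sets for Random Unions of Convex Obstacles, and Their Sharp Topological Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The keep-out set of a stochastic obstacle consists of the points that it occupies with probability at least $\alpha$ at a given time. We study this set when the obstacle is an arbitrary random union of $L$ compact convex sets in $\mathbb R^n$. From $n^3/(\eta^2\alpha)$ independent samples, up to constant and logarithmic factors, we construct a polyhedral keep-out set in a given convex polytopic workspace. With high probability it is *safe*: it contains every point of the workspace with occupancy at least $\alpha$. It is also *complete* for a prescribed finite set of terminals: two terminals joined by a path of occupancy below $(1-\eta)\alpha$ can be joined outside it. We then prove that the occupancy function has at most $C_n(L/\varepsilon)^n$ topological features that persist over a range of thresholds longer than $\varepsilon$. For each fixed $n$, a rotating rigid body attains this order. None of these bounds depends on the horizon, the number of mode sequences, or the complexity of the convex pieces. The proofs rest on a cutting lemma for arbitrary convex sets, in which the cells are displaced, and on a random monotone rounding of the counting function.

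**Keywords:** stochastic reachability; obstacle avoidance; random convex sets; sample compression; persistent homology

## 1 Introduction

A planner that works with keep-out sets needs three things from them. They must contain all risky states, leave safe passages open, and have a description of manageable size.

Vinod and Oishi [1] define these sets as superlevel sets of the probabilistic occupancy function. They prove convexity for a translating convex body with affine dynamics and log-concave noise. For Markovian switched dynamics, they cover the keep-out set with one convex set per mode sequence. This cover is safe, but its size can be exponential in the horizon. It can also close passages: when the sequences are equally likely, it contains the $\alpha$-keep-out set of each individual sequence, however improbable that sequence is.

Sampling avoids enumerating the modes. It estimates the occupancy function uniformly when the relevant VC dimension is bounded [2], but this dimension can be infinite even for translates of one convex body in $\mathbb R^3$ [3]. Scenario methods [4, 5] and the underlying compression argument [6, 7] need no VC bound, but they certify the computed decision rather than the whole free region. Cuttings [8, 9] give polyhedral descriptions of bounded size, but only for simple shapes. None of these methods provides all three properties uniformly over convex shapes.

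A related question is how complicated a keep-out set can be. For $m$ convex sets, Wegner's theorem [10] leads to topological bounds of order $m^n$, whereas here $m$ is exponential or infinite. Bounds on the number of *persistent* features are known for Lipschitz functions [11] and for continuous Sobolev classes [12], and they grow with the corresponding norm. An occupancy function need not even be continuous.

For random unions of $L$ compact convex sets, we prove:

1. a cutting lemma up to a displacement, with no restriction on the shapes (Theorem 1);
2. that polyhedral keep-out sets built from samples are safe and complete in a polytopic workspace with prescribed terminals (Theorem 2); and
3. the bound $C_n(L/\varepsilon)^n$ on the number of $\varepsilon$-persistent features, together with a matching example (Theorem 3 and Section 6.1).

Risk is measured pointwise, as in [1]. A path is judged by the occupancy at each of its points, not by the probability that the obstacle meets the path somewhere.

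Section 2 states the problems and the results that we cite, and Section 3 defines the obstacle model. Section 4 constructs the keep-out sets, and Section 5 bounds their topology. Section 6 gives examples, and Section 7 concludes.

## 2 Problem statements and preliminaries

We write $[m]=\{1,\dots,m\}$ and use bold letters for random sets. For a non-empty compact set $K$, $\operatorname{lexmin}K$ is its lexicographically smallest point. When all sets under discussion lie in a polytope $W$, the intersection of the empty subfamily is $W$.

### 2.1 Problem statements

The occupancy function and the $\alpha$-probabilistic occupied set of a random compact set $\mathbf X\subset\mathbb R^n$ are
$$\phi(y)=\mathbb P\{y\in\mathbf X\},\qquad Q_\alpha=\{y:\phi(y)\ge\alpha\}.$$
A polyhedral set need not fit between $Q_\alpha$ and $Q_{(1-\eta)\alpha}$, since both equal the obstacle when it is a deterministic disc. We therefore measure conservatism by its effect on planning.

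**Problem 1.** Construct a polyhedral superset of $Q_\alpha$ in the workspace that separates two given terminals only if $Q_{(1-\eta)\alpha}$ does. Its size should be bounded independently of the law and the shapes of the convex pieces.

**Problem 2.** Determine how many components, tunnels and cavities of $Q_\alpha$ can survive a change of $\varepsilon$ in the threshold.

### 2.2 Convex geometry

Let $K_a$, $a\in I$, be finitely many non-empty compact convex sets with no common point. Let $y_I$ be the lexicographically smallest minimizer of $\sum_{a\in I}\operatorname{dist}(y,K_a)^2$, and let $p_a$ be the projection of $y_I$ onto $K_a$. Define
$$\mathcal H_{I,a}=\{z:(y_I-p_a)^\top(z-p_a)\le0\}\supseteq K_a. \tag{1}$$
This is a closed halfspace, or all of $\mathbb R^n$, and it depends only on the sets indexed by $I$. The next lemma is standard, and Appendix A.1 gives a proof.

**Lemma 1.**

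(a) The sets $\mathcal H_{I,a}$, $a\in I$, have no common point.

(b) If finitely many compact convex sets in $\mathbb R^n$ intersect, then some subfamily of at most $n$ of them has an intersection with the same lexmin.

The *nerve* $\mathcal N$ of a finite family is the collection of index sets whose members have a common point, including $\emptyset$. Wegner [10] proved that nerves of convex sets in $\mathbb R^n$ are $n$-collapsible. With the collapses listed in reverse order, this reads as follows.

**(W)** The nerve has a partition into intervals $[B_k,A_k]=\{S:B_k\subseteq S\subseteq A_k\}$, $k=1,2,\dots$, with $|B_k|\le n$. For each $k$, the union $\mathcal N_k$ of the first $k$ intervals is closed under taking subsets.

### 2.3 Topology

We write $\mathrm H_*$ for singular homology over a fixed field, summed over all degrees. The *persistence module* of a function $u$ consists of the spaces $\mathrm H_*(\{u\ge\alpha\})$ and the maps induced by inclusion. If the maps between distinct levels have finite rank, the module has a *barcode*, which records the interval of thresholds over which each feature lives [13]. Let $N_\varepsilon(u)$ be the number of bars longer than $\varepsilon$, including infinite bars.

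Two modules are *$\theta$-interleaved* if there are module maps in both directions that lower the level by $\theta$, and both composites are the maps induced by inclusion. Interleaving parameters add under composition. Functions at uniform distance at most $\theta$ have $\theta$-interleaved modules. We use two further results.

**(S)** (Stability [13].) If the module of $u$ has a barcode and is $\theta$-interleaved with a module that has $k$ bars in total, then $N_{2\theta}(u)\le k$.

**(B)** (Browder [14].) Let $W\subset\mathbb R^n$ be non-empty, compact and convex, and let $\Psi:W\times[u_0,u_1]\to W$ be continuous. Then $\{(y,u):\Psi(y,u)=y\}$ has a connected subset that meets both $W\times\{u_0\}$ and $W\times\{u_1\}$.

The *order complex* of a poset has the chains of the poset as its simplices. An order-preserving map $\varrho$ with $\varrho(S)\ge S$ for all $S$ is homotopic to the identity. The homotopy preserves the order complex of every $\varrho$-invariant subposet [15].

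### 2.4 Probability theory

If $r\tilde p$ is binomial with parameters $r$ and $p$, then [16]
$$\mathbb P\{|\sqrt{\tilde p}-\sqrt p|>x\}\le2e^{-rx^2}\qquad(x>0). \tag{2}$$
Random compact sets are taken to be Borel measurable for the Hausdorff metric, with $\emptyset$ as an isolated point. The intersections, projections, lexicographic minima and hitting events below are then measurable [17].

## 3 System definition

**Assumption 1.** The obstacle is $\mathbf X=\mathbf K_1\cup\dots\cup\mathbf K_L$, where each $\mathbf K_\ell$ is a random compact convex subset of $\mathbb R^n$, possibly empty. The joint law is arbitrary.

A compact convex body $\mathcal O$ with the switched dynamics of [1] gives $\mathbf X=\boldsymbol x_\tau+\mathcal O$ and $L=1$, at any time $\tau$. Assumption 1 also allows nonlinear dynamics, rotation, bodies made of several convex parts, and several dependent obstacles. A translating convex robot is reduced to a point by the usual Minkowski sum.

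**Assumption 2** (used in Section 4)**.** The workspace $W$ is a compact $n$-dimensional convex polytope with $F$ facets. A finite set $V\subset W$ of terminals is fixed in advance. We are given $r$ independent samples of $(\mathbf K_1,\dots,\mathbf K_L)$.

Under Assumption 2 we intersect every piece with $W$. This does not change $\phi$ on $W$.

## 4 Computation of safe and complete keep-out sets

### 4.1 Enlarging the samples

We enlarge each sampled piece to a polytope without creating any new intersection. Every halfspace used depends on at most $n+1$ samples, which will give safety. The absence of new intersections will give completeness.

**Algorithm 1** (Polyhedral occupancy function)

1. List the $rL$ sampled pieces, the facets of $W$, and the singletons $\{v\}$, $v\in V$, as $K_1,\dots,K_M$. Here $M=rL+F+|V|$.
2. For every $I\subseteq[M]$ with $|I|\le n+1$ whose members are non-empty and have no common point, compute the sets (1).
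3. For a non-empty sampled piece, put $P_a=W\cap\bigcap_{I\ni a}\mathcal H_{I,a}$, with $I$ as in Step 2. For all other members of the list, put $P_a=K_a$.
4. Return the function $g:W\to[0,1]$, where $g(y)$ is the fraction of samples having a piece $K_a$ with $y\in P_a$.

The algorithm solves at most $M^{n+1}$ convex programs. Each enlarged piece is cut out of $W$ by at most $M^n$ halfspaces.

Let $\mathscr H$ consist of the boundaries of the halfspaces in Step 2, the hyperplanes spanned by the facets of $W$, and the $n$ coordinate hyperplanes through each terminal.

**Proposition 1 (Displacement map).** There are a triangulation $\mathcal T$ of $W$ and a continuous map $f:W\to W$, affine on each simplex, with the following properties.

(a) Each $P_a$ is a union of simplices, and $f(P_a)\subseteq K_a\subseteq P_a$.

(b) Each vertex is the unique common point of $n$ hyperplanes of $\mathscr H$. Its image is the lexmin of an intersection of at most $n$ of the sets $K_a$.

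*Proof.* The hyperplanes in $\mathscr H$ subdivide $W$ into a polytopal complex in which each $P_a$ is a subcomplex. Let $\mathcal T$ be a triangulation of this complex without new vertices, such as a pulling triangulation.

Suppose that some non-empty sets $K_a$ have no common point. By Helly's theorem, at most $n+1$ of them already have none. By Lemma 1(a), neither do the corresponding $P_a$. Hence the families $(K_a)$ and $(P_a)$ have the same nerve.

For each vertex $x$ we may therefore define
$$f(x)=\operatorname{lexmin}\bigcap_{a:\,x\in P_a}K_a,$$
and extend $f$ affinely over the simplices. If a simplex lies in $P_a$, its vertices are mapped into the convex set $K_a$, and so is the whole simplex. This proves (a). Part (b) follows from the construction and Lemma 1(b). ∎

Put $f_\lambda(y)=(1-\lambda)y+\lambda f(y)$ for $\lambda\in[0,1]$. Each $f_\lambda$ maps every $P_a$ into itself. Consequently,
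$$f_\lambda\text{ fixes each terminal},\quad f_\lambda\text{ maps each facet into itself},\quad g(f_\lambda(y))\ge g(y). \tag{3}$$

### 4.2 A cutting lemma for arbitrary convex sets

In a classical cutting, few objects meet a cell without containing it. No triangulation has this property for a deterministic disc. The property does hold if we ask instead that the object contain the displaced cell.

For $\delta\in(0,1)$, define
$$\kappa=n(n+1)(n+2),\qquad \rho=2\sqrt{\frac{\kappa\ln(2M)+\ln(6/\delta)}{r}}. \tag{4}$$

**Theorem 1 (Displaced cutting).** Under Assumptions 1 and 2, with probability at least $1-\delta$ over the samples, the following hold for all $\sigma\in\mathcal T$ and all $y\in W$.

(a) For a fresh obstacle, $\mathbb P\{\exists\ell:\ \mathbf K_\ell\cap\operatorname{relint}\sigma\ne\emptyset,\ f(\sigma)\not\subseteq\mathbf K_\ell\}\le\rho^2$.

(b) $\sqrt{\phi(y)}\le\sqrt{g(y)}+\rho$.

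(c) $\sqrt{g(y)}\le\sqrt{\phi(f(y))}+\rho$.

*Proof.* We apply the compression argument of [6] to the pairs $(\sigma,f(\sigma))$.

*Codes.* The boundary of $\mathcal H_{I,a}$ is named by a tuple in $[M]^{n+1}$ that begins with $a$ and lists $I$, with repetitions if necessary. There are $F+n|V|\le M^{n+1}$ other hyperplanes. Thus there are at most $2M^{n+1}$ hyperplane names, each referring to at most $n+1$ samples.

By Proposition 1(b), a vertex and its image are specified by $n$ hyperplane names and a subset of $[M]$ of size at most $n$. A *code* is a list of $n+1$ such specifications, with repetitions allowed. The set of codes does not depend on the sampled values, and its size is at most
$$\big((2M^{n+1})^n(2M)^n\big)^{n+1}\le(2M)^\kappa.$$
Each code refers to at most $\kappa$ samples.

These samples determine the convex hull $\sigma$ of the specified vertices and the convex hull $\sigma'$ of the specified images. They therefore determine three events for a fresh obstacle:
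$$
\begin{aligned}
E_0&=\{\exists\ell:\ \mathbf K_\ell\cap\operatorname{relint}\sigma\neq\emptyset,\ \sigma'\not\subseteq\mathbf K_\ell\},\\
E_1&=\{\exists\ell:\ \mathbf K_\ell\cap\operatorname{relint}\sigma\neq\emptyset\},\\
E_2&=\{\exists\ell:\ \sigma'\subseteq\mathbf K_\ell\}.
\end{aligned}
$$
If the code names an object that does not exist, let all three events be empty.

*Concentration.* Fix a code and one of its events, and condition on the samples to which the code refers. Let $p$ be the probability of the event, and let $\hat p$ be its frequency among the $r$ samples.

Keep the event fixed, and replace the referenced samples by fresh copies. The new frequency $\tilde p$ satisfies (2). Also $|\hat p-\tilde p|\le\kappa/r\le\rho^2/4$, so $|\sqrt{\hat p}-\sqrt{\tilde p}|\le\rho/2$. Hence
$$|\sqrt{\hat p}-\sqrt p|\le\rho \tag{5}$$
fails with probability at most $2e^{-r\rho^2/4}$. Since $6(2M)^\kappa e^{-r\rho^2/4}=\delta$, inequality (5) holds for all codes and all three events with probability at least $1-\delta$.

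*Conclusion.* Take $\sigma\in\mathcal T$, a point $y\in\operatorname{relint}\sigma$, and a code for $(\sigma,f(\sigma))$. For every sampled piece, Proposition 1(a) gives
$$K_a\cap\operatorname{relint}\sigma\ne\emptyset\ \Longrightarrow\ \sigma\subseteq P_a\iff y\in P_a\ \Longrightarrow\ f(\sigma)\subseteq K_a.$$
Thus $\hat p(E_0)=0$ and $\hat p(E_1)\le g(y)\le\hat p(E_2)$. Moreover, $\phi(y)\le\mathbb P(E_1)$ and $\mathbb P(E_2)\le\phi(f(y))$. The three claims now follow from (5). ∎

### 4.3 Safety and completeness

**Theorem 2 (Safe and complete keep-out set).** Suppose that Assumptions 1 and 2 hold. Let $\alpha\in(0,1]$ and $\eta,\delta\in(0,1)$, and let
$$r\ge\frac{64}{\eta^2\alpha}\Big(\kappa\ln(2M)+\ln\frac6\delta\Big). \tag{6}$$
With probability at least $1-\delta$, the polyhedral set $Z=\{y\in W:g(y)\ge(1-\eta/4)^2\alpha\}$ has all of the following properties.

(a) $Q_\alpha\cap W\subseteq Z$.

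(b) Any two terminals joined by a path in $W\setminus Q_{(1-\eta)\alpha}$ are joined by a polygonal path in $W\setminus Z$.

(c) If $W\setminus Q_{(1-\eta)\alpha}$ is non-empty, then so is $W\setminus Z$.

*Proof.* We work on the event of Theorem 1. Condition (6) says that $\rho\le\eta\sqrt\alpha/4$, so Theorem 1(b) gives (a). For $y\in Z$, Theorem 1(c) gives $\phi(f(y))\ge(1-\eta/2)^2\alpha\ge(1-\eta)\alpha$. Together with (3), this yields
$$f(Z)\subseteq Q_{(1-\eta)\alpha},\qquad f_\lambda(Z)\subseteq Z. \tag{7}$$

Let $\Pi$ be the Euclidean projection onto $W$. We claim that, for $y,z\in W$,
$$y=\Pi\big(y+z-f_\lambda(y)\big)\ \Longrightarrow\ f_\lambda(y)=z. \tag{8}$$
Indeed, $d=z-f_\lambda(y)$ then lies in the normal cone of $W$ at $y$. Every facet containing $y$ also contains $f_\lambda(y)$, so $d$ lies in the normal cone at $f_\lambda(y)$. Since $z\in W$, we get $\|d\|^2=d^\top(z-f_\lambda(y))\le0$.

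By Brouwer's theorem and (8), $f$ maps $W$ onto $W$. With (7), this proves (c).

For (b), let $\gamma:[0,1]\to W\setminus Q_{(1-\eta)\alpha}$ join the terminals $s$ and $t$. Since $f$ fixes them, (7) shows that $s,t\notin Z$. Define
$$(\lambda_u,z_u)=\begin{cases}(u,\,s)&0\le u\le1,\\ (1,\,\gamma(u-1))&1\le u\le2,\\ (3-u,\,t)&2\le u\le3.\end{cases}$$
Apply (B) to $\Psi(y,u)=\Pi(y+z_u-f_{\lambda_u}(y))$. By (8), we obtain a connected set of pairs $(y,u)$ with $f_{\lambda_u}(y)=z_u$. It contains $(s,0)$ and $(t,3)$, because $f_0$ is the identity.

No such pair has $y\in Z$. For $u\in[1,2]$ this follows from the first inclusion in (7), and for the other $u$ it follows from the second. Hence $s$ and $t$ lie in one component of $W\setminus Z$. This set is relatively open in the convex set $W$, so its components are polygonally connected. ∎

Theorem 2 solves Problem 1. Since $M=rL+F+|V|$, condition (6) is met by some
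$$r=O\!\left(\frac1{\eta^2\alpha}\Big(n^3\ln\frac{n(L+F+|V|)}{\eta\alpha}+\ln\frac1\delta\Big)\right).$$
The function $g$ is constant on the relative interior of each simplex, so a graph search on $\mathcal T$ finds the path in (b).

**Remark 1.** The paths in (b) are not subject to robot dynamics. For a robot with linear dynamics, one may instead take $W$ to be a polytope of admissible input sequences. The inputs that cause a collision with a given convex piece at a given time form a compact convex set. Then $\phi$ is the joint collision probability over the horizon, and (a) and (c) apply. In this use, $n$ and $L$ grow with the horizon.

## 5 Topology of the probabilistic occupied sets

**Theorem 3 (Topological complexity).** For every $n$ there is a constant $C_n$ such that, under Assumption 1, the following hold for all $\varepsilon\in(0,1]$ and all $\alpha$.

(a) The function $\phi$ has a barcode, and $N_\varepsilon(\phi)\le C_n(L/\varepsilon)^n$. The rank of $\mathrm H_*(Q_\alpha)\to\mathrm H_*(Q_{\alpha-\varepsilon})$ obeys the same bound.

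(b) At most $C_n(L/\varepsilon)^n$ components of the safe set $\mathbb R^n\setminus Q_\alpha$ contain a point with $\phi\le\alpha-\varepsilon$.

Theorem 1 will reduce the claim to the finite average $g$. That step alone gives the wrong exponent, since accuracy $\varepsilon$ requires $r$ of order at least $\varepsilon^{-2}$. We therefore replace the count of samples in $g$ by a nearby monotone function with far fewer critical configurations.

### 5.1 Reduction to finitely many polytopes

**Proposition 2 (Interleaving).** If the conclusions of Theorem 1 hold and $\rho\le1$, then the modules of $\phi|_W$ and $g$ are $2\rho$-interleaved.

*Proof.* Both functions take values in $[0,1]$, so Theorem 1(b) and (c) give
$$\phi\le g+2\rho,\qquad g\le\phi\circ f+2\rho\qquad\text{on }W. \tag{9}$$
We use the inclusion in one direction and $f$ in the other. Both composites are restrictions of $f$. By Theorem 1(a) and the convexity of the pieces, $\phi(f_\lambda(y))\ge\phi(y)-\rho^2$. By (3), $g(f_\lambda(y))\ge g(y)$. Since $\rho^2\le4\rho$, the maps $f_\lambda$ give a homotopy from each composite to the corresponding inclusion. ∎

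### 5.2 Counting bars by critical cubes

Let $h$ be a real function on the subsets of a finite set. It is *monotone* if $S\subseteq S'$ implies $h(S)\le h(S')$.

For $B\subseteq A$, the *cube* $(A,B)$ consists of the sets $A\setminus D$ with $D\subseteq B$. An element $b\in B$ is *relevant* for $h$ on this cube if $h$ differs on two members of the cube that differ only in $b$. The cube is *critical* for $h$ if every $b\in B$ is relevant. In particular, it is critical when $B=\emptyset$.

**Proposition 3 (Morse inequality).** Let $(P_a)$ be finitely many convex polytopes that are subcomplexes of a triangulation of $W$. Put $S(y)=\{a:y\in P_a\}$, and let $[B_k,A_k]$ be intervals as in (W) for their nerve $\mathcal N$. For every monotone $h$, the function $G(y)=h(S(y))$ on $W$ has at most
$$\sum_{k:\ (A_k,B_k)\text{ is critical for }h}2^{|B_k|}$$
bars in total.

*Proof.* The function $G$ takes finitely many values. By the exact sequence of a pair, its number of bars is at most
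$$\sum_\alpha\dim\mathrm H_*(\{G\ge\alpha\},\{G>\alpha\}). \tag{10}$$

*Passage to the nerve.* This step is a version of the multicover nerve construction [18]. Let $\Delta$ be the order complex of $\mathcal N$. Give each chain the value of $h$ at its smallest member. Superscripts $\ge\alpha$ and $>\alpha$ will denote the subcomplexes of chains with such values.

Define a simplicial map $\chi:W\to\Delta$ on the barycentric subdivision by sending each barycentre $x$ to $S(x)$. Then $\chi(y)$ lies in a chain all of whose members contain $S(y)$. Define $\pi:\Delta\to W$ by sending each $S$ to a point of $\bigcap_{a\in S}P_a$ and extending affinely. A chain with smallest member $S$ is mapped into this intersection.

Both maps therefore respect the filtrations. Moreover, $y$ and $\pi\chi(y)$ lie in the convex set $\bigcap_{a\in S(y)}P_a$, on which $G\ge G(y)$. So $\pi\chi$ is homotopic to the identity through maps that preserve all superlevel sets. It follows that (10) is at most $\sum_\alpha\dim\mathrm H_*(\Delta^{\ge\alpha},\Delta^{>\alpha})$.

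*Splitting into intervals.* Filter the chain complex of $(\Delta^{\ge\alpha},\Delta^{>\alpha})$ by the order complexes of the $\mathcal N_k$. The dimension of its homology is at most the sum of the corresponding dimensions for the successive quotients.

Fix $k$, and write $[B,A]=[B_k,A_k]$. The $k$th quotient is spanned by the chains of value $\alpha$ whose largest member lies in $[B,A]$. Its homology is
$$\mathrm H_*(\Gamma^{\ge\alpha},\ \Gamma^{>\alpha}\cup R^{\ge\alpha}), \tag{11}$$
where $\Gamma$ and $R$ are the order complexes of $2^A$ and $\{S\subseteq A:B\not\subseteq S\}$.

*One interval.* The map $\varrho(S)=S\cup(A\setminus B)$ is order preserving and satisfies $\varrho(S)\supseteq S$. It preserves each of the subposets that define (11). We may therefore compute (11) after restricting to its image $[A\setminus B,A]$.

Identify $(A\setminus B)\cup J$, for $J\subseteq B$, with the vertex $1_J$ of $[0,1]^B$. Then $\Gamma$ becomes the standard triangulation of this cube, and $R$ becomes the union of the facets $\{x_b=0\}$. The faces not contained in $R$ are
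$$\Phi_J=\{x:x_b=1\text{ for all }b\in J\},\qquad J\subseteq B,$$
and $\Gamma^{\ge\alpha}$ is the union of those with $h((A\setminus B)\cup J)\ge\alpha$.

Hence (11) is computed by a cubical chain complex with one generator for each $J$ of value exactly $\alpha$. Over all $\alpha$, there are $2^{|B|}$ generators. If some $b\in B$ is not relevant, then $J$ and $J\cup\{b\}$ always have the same value. Each of these complexes then has the chain complex of $([0,1],\{0\})$ as a tensor factor, and so has zero homology. ∎

### 5.3 Monotone rounding

Rounding $|A|/m$ to a randomly shifted grid of spacing $\varepsilon$ makes a small cube critical with probability of order $1/(\varepsilon m)$. We need this factor once for every element of $B$.

**Proposition 4 (Rounding with few critical cubes).** For every $n$ there is a constant $C'_n$ with the following property. For all $m\ge1$ and $\varepsilon\in(0,1]$, there is a random monotone function $h:2^{[m]}\to\mathbb R$ such that:

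(a) always, $\big|h(A)-|A|/m\big|\le\varepsilon$ for every $A\subseteq[m]$; and

(b) for every cube with $|B|\le n$, $\ \mathbb P\{(A,B)\text{ is critical for }h\}\le C'_n(\varepsilon m)^{-|B|}$.

The building block combines the tribes function of Ben-Or and Linial [19] with the estimation of size by exponential minima [20]. Let $0<w\le m$, and put $q=e^{w/m}-1\le2w/m$. Give each $U\subseteq[m]$ an independent exponential variable $\xi_U$ of rate $q^{|U|}$, and define
$$\psi_w(A)=-\frac1w\ln\min_{U\subseteq A}\xi_U. \tag{12}$$
This function is monotone. The minimum has rate $(1+q)^{|A|}=e^{w|A|/m}$, so $\psi_w(A)$ estimates $|A|/m$ with typical error $1/w$.

**Lemma 2.** There are constants $c,c_1\ge1$, depending only on $n$, with the following property. For each cube $(A,B)$ with $|B|\le n$, there is an event $\mathcal E$, determined by the $\xi_U$, outside which
$$\big|\psi_w(A')-|A'|/m\big|\le(c+n)/w\quad\text{for all }A'\text{ in the cube}.$$
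Moreover, if $\mathcal R_D$ is the event that every element of $D\subseteq B$ is relevant for $\psi_w$ on the cube, then
$$\mathbb P(\mathcal R_D)\le c_1\Big(\frac{2w}m\Big)^{|D|},\qquad \mathbb P(\mathcal E\cap\mathcal R_D)\le\frac{3^{-n}}2\Big(\frac{2w}m\Big)^{|D|}. \tag{13}$$

The proof is in Appendix A.2. We correct the rare large errors of (12) with finer copies, in the spirit of the resampling in [8].

*Proof of Proposition 4.* Put $\varepsilon_j=3^{-j-1}\varepsilon$ and $w_j=(c+n)/\varepsilon_j$. Let $j^*$ be the least $j\ge0$ with $w_j>m$. For $j<j^*$, let $\psi^j$ be independent copies of (12) with $w=w_j$. Put $h_{j^*}(A)=\psi^{j^*}(A)=|A|/m$, and define downwards
$$h_j=\operatorname{median}\big(h_{j+1}-2\varepsilon_j,\ \psi^j,\ h_{j+1}+2\varepsilon_j\big).$$
Let $h=h_0$. A median of monotone functions is monotone. By induction, $h_j$ differs from $|A|/m$ by at most $2\varepsilon_j+3\varepsilon_{j+1}=3\varepsilon_j$. This proves (a).

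Now fix a cube. Call a level $j<j^*$ *good* if its event $\mathcal E$ does not occur, and call level $j^*$ good in all cases. At a good level $j<j^*$, both $\psi^j$ and $h_{j+1}$ are within $\varepsilon_j$ of the true value on the cube. Thus $h_j=\psi^j$ on the cube at every good level.

Let $j$ be the first good level. On the cube, $h(A')$ is then a fixed function of $\psi^0(A'),\dots,\psi^j(A')$. Every element relevant for $h$ is therefore relevant for one of these functions. So if the cube is critical, we can write $B=D_0\sqcup\dots\sqcup D_j$, with empty parts allowed, such that the elements of $D_i$ are relevant for $\psi^i$.

Apply the second bound of (13) to the levels $i<j$, and the first bound to level $j$. The first bound also holds at $j^*$, because its right side is then at least $1$. Using independence, and summing over the partitions and over $j$, we obtain
$$
\mathbb P\{\text{critical}\}\le c_1\sum_{j=0}^{j^*}\Big(\frac{3^{-n}}2\Big)^j\Big(\sum_{i\le j}\frac{2w_i}m\Big)^{|B|}\le2c_1\Big(\frac{3w_0}m\Big)^{|B|}.
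$$
The last step uses $\sum_{i\le j}2w_i\le3^{j+1}w_0$ and $|B|\le n$. Since $3w_0=9(c+n)/\varepsilon$, this proves (b). ∎

### 5.4 Proof of Theorem 3

Put $\theta=\varepsilon/8$, and let $V\subset\mathbb R^n$ be any finite set. Choose a box $W\supseteq V$ with $\mathbb P\{\mathbf X\not\subseteq W\}\le\theta$, so that $\phi\le\theta$ outside $W$. Take $\delta=1/2$, and take $r$ so large that $2\rho\le\theta$. Fix samples for which the conclusions of Theorem 1 hold.

Index the enlarged sampled pieces $P_a$ by $[r]\times[L]$, and let $\operatorname{pr}$ be the projection onto $[r]$. In the notation of Proposition 3 for this family, $g(y)=|\operatorname{pr}S(y)|/r$. Take $h$ from Proposition 4 with $m=r$ and accuracy $\theta$, and put
$$G(y)=h(\operatorname{pr}S(y)).$$
Then $|G-g|\le\theta$ on $W$.

If $(A,B)$ is critical for $h\circ\operatorname{pr}$, then $(\operatorname{pr}A,\operatorname{pr}B)$ is critical for $h$. Indeed, $\operatorname{pr}$ maps the first cube into the second, and deleting $b$ can change the projection only by deleting $\operatorname{pr}b$.

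The intervals in (W) do not depend on $h$, and their lower ends $B_k$ are distinct. At most $r^j(nL)^n$ sets $B$ have $|B|\le n$ and $|\operatorname{pr}B|=j$. By Propositions 3 and 4, the expected number of bars of $G$ is therefore at most
$$2^n\sum_{j=0}^n r^j(nL)^n\,C'_n(\theta r)^{-j}\le\nu,\qquad\text{where }\nu=(n+1)(2n)^nC'_n\,(L/\theta)^n.$$
The sample size has cancelled. Fix an $h$ for which $G$ has at most $\nu$ bars.

*Part (a).* The function $\phi$ is within $\theta$ of $\phi1_W$. The module of $\phi1_W$ is isomorphic to that of $\phi|_W$, because their positive superlevel sets coincide and the others are contractible. By Proposition 2, the modules of $\phi$ and $G$ are $3\theta$-interleaved.

Since $6\theta<\varepsilon$, the map $\mathrm H_*(Q_\alpha)\to\mathrm H_*(Q_{\alpha-\varepsilon})$ factors through $\mathrm H_*(\{G\ge\alpha-3\theta\})$. Its rank is thus at most $\nu$. As $\varepsilon$ can be arbitrarily small, $\phi$ has a barcode. Now (S) gives $N_\varepsilon(\phi)\le\nu$.

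*Part (b).* Let $V$ be a non-empty finite set of points with $\phi\le\alpha-\varepsilon$ that lie in distinct components of $\mathbb R^n\setminus Q_\alpha$. Then $\alpha\ge\varepsilon>\theta$, so $Q_\alpha\subseteq W$.

By (9), the compact polyhedron $Y=\{G\ge\alpha-2\theta\}$ contains $Q_\alpha$. It misses $V$, because $f(v)=v$ gives $G(v)\le\phi(v)+2\theta\le\alpha-6\theta$. The points of $V$ therefore lie in distinct components of $\mathbb R^n\setminus Y$. Alexander duality gives
$$|V|\le1+\dim\mathrm H_{n-1}(Y)\le1+\nu.\qquad∎$$

**Remark 2.** Let $u$ be a jointly measurable random quasiconcave function from $\mathbb R^n$ to $[0,1]$ whose positive superlevel sets are compact. If $T$ is independent and uniform on $(0,1]$, then $\mathbb Eu$ is the occupancy function of $\{u\ge T\}$. Hence every mixture of such functions has at most $C_n\varepsilon^{-n}$ bars longer than $\varepsilon$, whatever the number of its components.

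## 6 Examples

### 6.1 Sharpness of Theorem 3

Let $\varepsilon<1/n$ and $k=\lceil1/(n\varepsilon)\rceil-1$. Then $k\ge1/(2n\varepsilon)$, and $m=nk$ satisfies $1/m>\varepsilon$. Consider a rigid body made of $L$ parallel plates, with $m$ equally likely poses. For $j\in[n]$ and $0\le i<k$, pose $(j,i)$ occupies
$$\{y\in[0,kL+1]^n:\ |y_j-iL-\ell|\le1/4\text{ for some }\ell\in[L]\}.$$
The set $Q_{n/m}$ consists of $(kL)^n$ disjoint cubes. All values of $\phi$ are multiples of $1/m$, so every bar is longer than $\varepsilon$. Hence
$$N_\varepsilon(\phi)\ge(kL)^n\ge(2n)^{-n}(L/\varepsilon)^n.$$
The complement of $Q_{1/m}$ has at least $1+(kL-1)^n$ components, and $\phi$ vanishes on all of them. Both parts of Theorem 3 are thus sharp up to the constant, which settles Problem 2 in each fixed dimension.

### 6.2 Failure of the unenlarged samples

For any $r$, choose pairwise coprime integers $k_1,\dots,k_r\ge100r$ with product $k$. Let $v_z$, $z\in\mathbb Z/k\mathbb Z$, be the vertices of a regular $k$-gon centred at the origin. Let $\mathcal O$ be the convex hull of those $v_z$ for which no $k_i$ divides $z$. Rotate $\mathcal O$ by $2\pi t/k$, with $t$ uniform in $\mathbb Z/k\mathbb Z$. Every vertex then satisfies
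$$\phi(v_z)\ge1-\sum_i1/k_i\ge0.99.$$

Given any samples $t_1,\dots,t_r$, the Chinese remainder theorem provides $z$ with $z\equiv t_i\pmod{k_i}$ for all $i$. No sampled obstacle contains $v_z$. So no shape-independent sample size makes even the union of the raw samples a safe keep-out set, although the obstacle is a single convex rigid body in the plane.

## 7 Conclusion and future work

For random unions of $L$ compact convex sets, switching and rotation destroy the convexity of keep-out sets, but the topology that persists over a gap $\varepsilon$ has size at most $C_n(L/\varepsilon)^n$. In a polytopic workspace, sampling and convex projections give a polyhedral keep-out set that, with high probability, is safe everywhere and complete for prescribed terminals.

We do not claim that the constant $C_n$, the factor $n^3$ in the sample size, or the number of halfspaces is optimal. It would also be useful to extend Theorem 2(b) to paths that obey velocity constraints, with a sample size that still depends only on the workspace dimension.

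## Appendix

### A.1 Proof of Lemma 1

(a) Put $u_a=y_I-p_a$. The optimality of $y_I$ gives $\sum_au_a=0$. The $u_a$ are not all zero, since the sets have no common point. For every $z$, it follows that $\sum_au_a^\top(z-p_a)=\sum_a\|u_a\|^2>0$. So $z$ violates at least one of the inequalities (1).

(b) Let $p$ be the lexmin of the intersection. Add to the family the convex set of all points lexicographically smaller than $p$. By Helly's theorem, some subfamily of at most $n+1$ members has empty intersection. It must include the added set, and its remaining members have an intersection with lexmin $p$. ∎

### A.2 Proof of Lemma 2

For $J\subseteq B$, put
$$\zeta_J=e^{w|A\setminus B|/m}\min\{\xi_U:U\subseteq A,\ U\cap B=J\}.$$
These are independent exponential variables with rates $q^{|J|}$. For $B'\subseteq B$,
$$\psi_w((A\setminus B)\cup B')=\frac{|A\setminus B|}m-\frac1w\ln\min_{J\subseteq B'}\zeta_J. \tag{14}$$
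Let $\mathcal E$ be the event that $\zeta_\emptyset>e^c$, or that $\zeta_J<e^{-c}$ for some $J\subseteq B$. Outside $\mathcal E$, the error on the cube is at most $c/w+n/m\le(c+n)/w$.

By (14), an element $b$ can be relevant only if $\zeta_J<\zeta_\emptyset$ for some $J\ni b$. On $\mathcal R_D$, choose one such $J$ for each $b\in D$. This gives a family $\mathcal J$ of at most $n$ distinct non-empty sets that covers $D$, and there are at most $2^{n^2}$ possible families. Since $|D|\le\sum_{J\in\mathcal J}|J|\le n^2$ and $q\le2$,
$$\prod_{J\in\mathcal J}q^{|J|}\le2^{n^2}q^{|D|}.$$
Using $\mathbb P\{\zeta_J<x\}\le xq^{|J|}$ and independence, we get
$$\mathbb P(\mathcal R_D\mid\zeta_\emptyset=x)\le4^{n^2}(1+x)^nq^{|D|}. \tag{15}$$
The variable $\zeta_\emptyset$ has rate $1$. So the first bound in (13) holds with $c_1=4^{n^2}\mathbb E(1+\zeta_\emptyset)^n$.

Suppose that we also require $\zeta_{J_0}<e^{-c}$ for a given non-empty $J_0$. If $J_0\notin\mathcal J$, this contributes an independent factor of at most $2^ne^{-c}$. If $J_0\in\mathcal J$, it replaces one factor $x$ by $e^{-c}$. In either case, (15) holds with an extra factor $2^ne^{-c}$. Summing over $J_0$ gives
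$$\mathbb P(\mathcal E\cap\mathcal R_D)\le4^{n^2}q^{|D|}\ \mathbb E\Big[(1+\zeta_\emptyset)^n\big(1\{\zeta_\emptyset\notin[e^{-c},e^c]\}+4^ne^{-c}\big)\Big].$$
The expectation depends only on $n$ and $c$, and it tends to $0$ as $c\to\infty$. A sufficiently large $c=c(n)$ gives the second bound in (13). ∎

## References

[1] A. P. Vinod and M. M. K. Oishi, "Probabilistic occupancy function and sets using forward stochastic reachability for rigid-body dynamic obstacles," arXiv:1803.07180, 2018.

[2] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, 2009.

[3] M. Naszódi and S. Taschuk, "On the transversal number and VC-dimension of families of positive homothets of a convex body," *Discrete Math.*, 2010.

[4] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, 2006.

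[5] O. de Groot, L. Ferranti, D. Gavrila, and J. Alonso-Mora, "Scenario-based motion planning with bounded probability of collision," arXiv:2307.01070, 2023.

[6] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[7] K. Margellos, M. Prandini, and J. Lygeros, "On the connection between compression learning and scenario based optimization," arXiv:1403.0950, 2014.

[8] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, 1990.

[9] S. Har-Peled, H. Kaplan, and M. Sharir, "Approximating the $k$-level in three-dimensional plane arrangements," arXiv:1601.04755, 2016.

[10] G. Wegner, "$d$-collapsing and nerves of families of convex sets," *Arch. Math.*, 1975.

[11] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, and Y. Mileyko, "Lipschitz functions have $L_p$-stable persistence," *Found. Comput. Math.*, 2010.

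[12] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević, "Coarse nodal count and topological persistence," arXiv:2206.06347, 2022.

[13] F. Chazal, V. de Silva, M. Glisse, and S. Oudot, *The Structure and Stability of Persistence Modules*. Springer, 2016.

[14] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math.*, 1960.

[15] A. Björner, "Topological methods," in *Handbook of Combinatorics*. Elsevier, 1995.

[16] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Ann. Inst. Statist. Math.*, vol. 10, 1958.

[17] I. Molchanov, *Theory of Random Sets*, 2nd ed. Springer, 2017.

[18] D. R. Sheehy, "A multicover nerve for geometric inference," in *Proc. Canad. Conf. Comput. Geom.*, 2012.

[19] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proc. FOCS*, 1985.

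[20] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, 1997.
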